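# Self-masked data in a linear non-Gaussian acyclic model with latent confounders: generic recovery when the sources have Gaussian components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear non-Gaussian acyclic model (LiNGAM) with any number of latent confounders when each variable may be missing with a probability that depends on its own value. We assume that every noise term and confounder is the sum of a Gaussian component, which may be arbitrarily small, and a bounded or regular remainder. We also impose conditions on the zeros of characteristic functions and on the decay of the recording probabilities. We give a necessary and sufficient graphical condition for the missingness mechanism of a variable to be identified, for almost all parameters and all such remainders. Every variable with two neighbours satisfies it. If all incomplete variables satisfy it, the full distribution is identified among all probability laws, and so are all ancestral relations. The main tool is a completeness theorem that needs one more variable than the Gaussian rank condition, however many confounders there are.

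**Keywords:** causal discovery, non-Gaussianity, latent confounders, missing not at random, completeness

## 1 Introduction

Non-Gaussianity makes the causal ordering of a linear acyclic model identifiable from observational data [19]. Tashiro, Shimizu, Hyvärinen and Washio [20, 21] asked how much of this ordering can still be learned when the model assumptions fail, and treated latent confounders. That case is now well understood for complete data [4, 8, 18, 22].

Real data are often incomplete, and a value is often missing *because of* what it is. High incomes go unreported and low concentrations go undetected. This is called self-masking. Discarding incomplete records then destroys the independence of residuals on which [20] rests. Without further assumptions the full distribution is not identified [13].

Existing results do not cover the two violations together.

- Mohan, Thoemmes and Pearl [12] recover moments and coefficients in certain linear models with a known graph.
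- Qiao et al. [16] orient some edges of additive noise models under self-masking, without latent confounders.
- Dai et al. [5] obtain rank constraints for Gaussian models with latent variables and sample selection.
- The closest works [6, 11] identify the full distribution by *assuming* that each incomplete variable is complete given other variables.

Completeness cannot be tested in general [2]. It holds for Gaussian vectors under a rank condition [14], and for models built on an error that is independent of the conditioning variables [7, 9]. Non-Gaussian confounders remove both structures. Completeness is also generic among unrestricted distributions [1], but this says nothing about a thin subfamily such as LiNGAM.

In this paper we prove completeness in the presence of arbitrarily many non-Gaussian confounders, for sources that have a Gaussian component and a bounded or regular remainder. The Gaussian rank condition is then no longer sufficient, but one further variable in general position repairs it. Under Assumptions (A1)–(A3) below, this gives an exact graphical criterion for generic recovery from self-masking.

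Section 2 describes the model. Section 3 states the results and an estimator, and Section 4 gives examples. Section 5 concludes. All proofs are in the appendix.

## 2 Background: LiNGAM with latent confounders and self-masking

The latent variable LiNGAM [8] for $x=(x_1,\dots,x_p)$, $p\ge2$, is

$$x=Bx+\Lambda f+e. \tag{1}$$

The non-zero entries of $B$ form a directed acyclic graph, and each latent confounder $f_j$ has at least two children. The entries of $s=(e,f)$, which we call *sources*, are independent and non-Gaussian. No moments are assumed. We have $x=As$ with $A=(I-B)^{-1}[\,I\ \ \Lambda\,]$. The model is *faithful* if $A_{ij}\neq0$ whenever there is a directed path from $s_j$ to $x_i$. We write $P$ for the law of $x$ and $x_{-i}$ for $x$ without $x_i$.

Let $R_i=1$ if $x_i$ is recorded and $R_i=0$ otherwise. Given $x$, the $R_i$ are independent, with

$$\Pr(R_i=1\mid x)=w_i(x_i).$$

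The unknown measurable functions $w_i$ are the *masks*. The *data distribution* is the joint law of $R$ and the recorded values.

We need one definition. For a random vector $u$ and an entire function $F$, put

$$\|F\|_K=E\sup_{|y|_\infty\le K}|F(u+y)|,$$

where $y$ is complex. Let $\mathcal E(u)$ be the set of entire $F$ with $\|F\|_K<\infty$ for all $K$.

**Definition 1.** A real random variable $u$ is *regular* if there are $K>0$, points $\tau_1,\dots,\tau_l\in\mathbb C$ with distinct real parts ($l\ge1$), non-zero constants $\beta_1,\dots,\beta_l$, and functions $\rho(\lambda)\neq0$ and $\varepsilon(\lambda)\to0$ such that

$$\Big|\frac{E[F(u)e^{\mathrm i\lambda u}]}{\rho(\lambda)}-\sum_{k}\beta_kF(\tau_k)e^{\mathrm i\lambda\operatorname{Re}\tau_k}\Big|\le\varepsilon(\lambda)\|F\|_K \tag{2}$$

for all $F\in\mathcal E(u)$ and all large $\lambda>0$.

Informally, the high frequencies of the law come from finitely many real or complex singular points. The appendix verifies this for the following laws and their affine images:

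- finitely many atoms, possibly mixed with finitely many Gaussian densities;
- uniform, beta, gamma and Pareto laws;
- double exponential, logistic and Student $t$ laws.

We make the following assumptions.

**(A1)** $s_j=\sigma_jg_j+u_j$, where $\sigma_j>0$, the $g_j$ are standard Gaussian, and all $g_j$ and $u_j$ are independent.

**(A2)** Either all $u_j$ are regular, or all $u_j$ are bounded.

**(A3)** No source has a characteristic function that vanishes on an interval. If $x_i$ has no children, the characteristic function of $e_i$ has no real zero.

Every finite Gaussian mixture satisfies (A1) with a regular remainder, on taking $\sigma_j^2$ to be its smallest component variance.

When the $u_j$ are bounded, every positive mask is called *admissible*. Otherwise we also require

$$\sup_{x,\ |y|\le1}w(x+y)/w(x)<\infty .$$

This allows logistic masks and all masks bounded away from zero. No continuity or monotonicity is needed.

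**Definition 2.** The variable $x_i$ is *recoverable* if the following holds for all admissible masks $w$. Whenever a probability law $P'$ on $\mathbb R^p$ and admissible masks $w'$ give the same data distribution as $(P,w)$, we have $w_i'=w_i$ almost everywhere.

The competing law $P'$ is arbitrary. It need not come from a linear model.

## 3 Recovery of the distribution and of causal orders

We first recall how the problem reduces to a linear equation. This is the shadow variable argument of [6, 11].

**Lemma 1.** Let all masks be positive and put $h_i=w_i/w_i'$. Then $(P,w)$ and $(P',w')$ give the same data distribution if and only if $dP'=\prod_ih_i(x_i)\,dP$ and

$$E[h_i(x_i)\mid x_{-i}]=1\quad\text{for all } i. \tag{3}$$

In that case the marginals satisfy $dP'_S=\prod_{i\in S}h_i(x_i)\,dP_S$ for every subset $S$. □

We must therefore show that (3) has only the solution $h_i=1$. It costs nothing to treat a block $M$ of variables. Write

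$$X=x_M=\sum_ja_js_j,\qquad Z=x_{-M}=\sum_jc_js_j .$$

A source with $a_j\ne0$ is *shared* if $c_j\neq0$ and *private* if $c_j=0$.

With a single shared source, the deconvolution argument familiar from [7, 9] applies. This covers the unconfounded exogenous variables of [20] that have a child.

**Lemma 2.** Assume (A1) and that no characteristic function of a source vanishes on an interval. Let $M=\{i\}$. Suppose that exactly one source is shared and that the characteristic functions of the private sources have no real zeros. If $h\ge0$ and $E[h(X)\mid Z]=1$, then $h=1$ almost everywhere. □

The main tool allows any number of shared sources. Let

$$\Gamma=\sum_j\sigma_j^2c_ja_j^T$$

be the cross-covariance of the Gaussian components of $Z$ and $X$.

**Theorem 1 (completeness).** Assume (A1) and (A2), and suppose that:

1. the characteristic functions of the private sources have no real zeros;
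2. $\Gamma$ has rank $|M|$;
3. no shared source has $c_j$ in the column space of $\Gamma$.

Let $h\ge0$ satisfy $E[h(X)\mid Z]=1$ and $E\,h(X+y)<\infty$ for all real $y$. Then $h=1$ almost everywhere. If the $u_j$ are bounded, the integrability condition holds automatically. □

Condition 2 is the rank condition for Gaussian vectors [14]. Condition 3 requires $Z$ to have at least one more dimension than $X$. It does not involve the laws of the $u_j$, and it sets no limit on the number of sources.

The proof uses a direction of $Z$ that is uncorrelated with the Gaussian component of $X$. Sending the frequency to infinity in that direction fixes the non-Gaussian part of every shared source at a single point, and leaves a Gaussian problem. The idea is related to identification at infinity [3].

We next translate these results into the graph. A *link* between two observed variables is a directed edge between them or a confounder that is a parent of both. Linked variables are *neighbours*.

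**Definition 3.** A variable $x_i$ is *isolated* if it has no neighbour. It is *dangling* if all of the following hold:

- it has exactly one neighbour $x_k$;
- there are at least two links between $x_i$ and $x_k$;
- if $x_k\to x_i$, then every parent of $x_k$ is a confounder of $x_i$ and $x_k$.

By *parameters* we mean the $\sigma_j$ and the entries of $B$ and $\Lambda$ allowed by the graph.

**Theorem 2 (graphical criterion).** Fix the graph of (1) and a variable $x_i$, and assume (A1).

(a) Suppose that $x_i$ is neither isolated nor dangling. Outside a Lebesgue null set of parameters that depends only on the graph, $x_i$ is recoverable for all $u_j$ satisfying (A2) and (A3).

(b) Suppose that $x_i$ is isolated or dangling. At every point of a non-empty open set of parameters, there are finitely supported non-constant $u_j$ satisfying (A3) for which $x_i$ is not recoverable. □

The second part of (A3) cannot be removed. If $x_i$ has no children and the characteristic function of $e_i$ vanishes at $\omega$, then $h_i(x)=1+\frac12\cos\omega x$ solves (3).

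**Corollary 1.** Assume (A1)–(A3), admissible masks, and parameters outside a null set. Let $S$ contain the variables that are never missing and those that are neither isolated nor dangling. Then the data distribution determines the law of $x_S$. Every faithful model (1) that gives the same data distribution with admissible masks has the same ancestral relations on $S$. That model may have any number of confounders and any non-Gaussian sources. □

When $S$ contains all variables, $P$ itself is identified. Every identification result for complete data then carries over, including those of [4, 18, 20, 22].

Theorem 1 also handles dependent missingness. Suppose the variables form blocks that are recorded independently given $x$, and the pattern within a block depends arbitrarily on the values in that block. The necessity part of Lemma 1 holds unchanged if $w_M(x_M)$ is the probability that the whole block is recorded. Thus an admissible $w_M$ is identified under the hypotheses of Theorem 1.

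For bounded remainders, the causal orders of the exceptional variables can also be found, provided the competitor is restricted to the same model class. The masks may now vanish, so detection limits are allowed.

**Theorem 3.** Consider two faithful models (1) that satisfy (A1) with bounded $u_j$. Let each mask be positive on some set of positive Lebesgue measure. Suppose that, in the first model, the Gaussian components of two observed variables are correlated whenever the variables share a source. If the data distributions agree, the two models have the same ancestral relations among all observed variables. □

The correlation condition holds for almost all $\sigma$.

Finally, since (3) is linear, $P$ can be estimated by convex optimization. The following is a sieve minimum distance method in the sense of [14].

1. Given $n$ independent records and a lower bound $\delta>0$ on the masks, partition the real line into $m$ intervals.
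2. For each variable subject to missingness, find a step function $\hat v_i$ on this partition, with values in $[1,1/\delta]$, that minimizes
$$\hat D_i(v)=\int\Big|\hat E\Big[(R_iv(x_i)-1)\,e^{\mathrm i\theta^Tx_{-i}}\prod_{j\ne i}R_j\Big]\Big|^2\gamma(d\theta).$$
Here $\hat E$ is the sample mean and $\gamma$ is the standard Gaussian law. This is a convex quadratic program in recorded values only. For the other variables put $\hat v_i=1$.
3. Give each complete record the weight $n^{-1}\prod_i\hat v_i(x_i)$, and call the resulting measure $\hat P$.

**Proposition 1.** Suppose that all $w_i\ge\delta$ and that each variable subject to missingness satisfies the hypotheses of Lemma 2 or Theorem 1. Let the mesh tend to zero on every bounded set, and let $m^p/n\to0$. Then $\int\phi\,d\hat P\to\int\phi\,dP$ in probability for every bounded measurable $\phi$. □

## 4 Examples on artificial models

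**Three variables and two variables.** Let $x_1\to x_2\to x_3$, with $q\ge1$ confounders that each affect all three variables. There is no unconfounded exogenous variable or sink, so the algorithm of [20] returns no orders even from complete data. Each variable has two neighbours. Under the assumptions of Corollary 1, the full law and the ordering are identified for every $q$, even if all three variables are masked.

If $x_3$ is deleted, both remaining variables are dangling. Theorem 2(b) then gives Gaussian mixture sources for which recovery fails. Conditions 1 and 2 of Theorem 1 hold in that construction, so condition 3 cannot be omitted.

**A reversed causal order.** Without any restriction on the sources, self-masking can reverse an edge. Let $h(x)=C(1+\epsilon\cos2\pi x)$, normalized to have mean one under $N(0,1)$. Let $Q$ be the law with density $h$ with respect to $N(0,1)$. Its characteristic function is

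$$Ce^{-t^2/2}\big(1+\epsilon e^{-2\pi^2}\cosh2\pi t\big).$$

Dividing by $e^{-0.2t^2}$ gives the transform of a cosine modulation of the $N(0,0.6)$ density, which is positive for small $\epsilon$. Hence $Q$ is the law of $N(0,0.4)+e$ for an independent non-Gaussian $e$.

Take four sources $\sigma_jg_j+u_j$ with Bernoulli $u_j$. Give them the columns $(2,1)$, $(2,-1)$, $(1,2)$, $(1,-2)$ and the variances $\sigma_j^2=0.12,\,0.12,\,0.02,\,0.02$. Add $e$ with column $(0,1)$. This is a faithful model with $x_1\to x_2$ and three confounders. Its law $P$ is that of an integer vector plus an independent vector with law $N(0,1)\otimes Q$.

Now exchange the values $0.12$ and $0.02$, and give $e$ the column $(1,0)$. This is a faithful model with $x_2\to x_1$. Its law $P'$ is that of the same integer vector plus a vector with law $Q\otimes N(0,1)$.

By periodicity, $dP'=h(x_1)h(x_2)^{-1}dP$, and (3) holds with $h_1=h$ and $h_2=1/h$. By Lemma 1, the masks $(\frac12,\frac12)$ under $P$ and $(\frac1{2h},\frac h2)$ under $P'$ give the same data distribution.

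## 5 Conclusions

Under (A1)–(A3), admissible self-masking in LiNGAM with latent confounders can generically be undone for every variable that is neither isolated nor dangling. Both exceptions are necessary. The underlying completeness theorem needs only one spare dimension, whatever the number of confounders.

The results concern identification and consistency. We have not obtained convergence rates or tested the estimator, which relies on nearly complete records. We also leave open models in which no source has a Gaussian component, and masks that depend directly on the confounders.

## Appendix: Proofs

We use two classical results.

**Wiener's theorem** [17, Ch. 9]. If $q\in L^1(\mathbb R^k)$ has a Fourier transform without zeros, and a bounded function $\Psi$ satisfies $q*\Psi=0$, then $\Psi=0$ almost everywhere.

**Uniqueness of columns** ([10, Thm. 10.3.1], with Cramér's theorem to merge proportional columns). Suppose that $As$ and $A's'$ have the same law, and that each of $s$ and $s'$ has independent non-Gaussian entries. Then every non-zero column of $A$ is proportional to a column of $A'$.

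In a faithful model, as observed in [18],

$$x_i\text{ is an ancestor of }x_k\iff\text{no source has }A_{ij}\neq0=A_{kj}. \tag{4}$$

Indeed, if $x_i$ is an ancestor of $x_k$, every source of $x_i$ has a path to $x_k$. Otherwise $e_i$ is such a source.

### The examples of regular laws

For finitely many atoms, (2) is exact with $\rho=1$. A Gaussian density contributes $O(e^{-\lambda})\|F\|_1$, as is seen by moving the path of integration to $\operatorname{Im}z=1$.

In the other examples the density $\pi$ is analytic on each interval between its real singular points. The singular points with the smallest non-negative imaginary part are:

| Law | Points |
|---|---|
| uniform, beta, gamma, Pareto | the finite endpoints of the support |
| double exponential | $0$ |
| logistic | the first pole on the positive imaginary axis |
| Student $t$ with $\nu$ degrees of freedom | $\mathrm i\sqrt\nu$ |

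Move the path to a height $H$ slightly above these points, with vertical cuts from them. For large $|x|$ in the support and $0\le y\le H$ we have $|\pi(x+\mathrm iy)|\le C\pi(x)$. Thus the far vertical sides vanish along a sequence. For large $K$, both $F$ and $F'$ are bounded by $C\|F\|_K$ on the remaining compact region. The horizontal part is therefore $O(e^{-H\lambda})\|F\|_K$.

At each listed point $\tau$, the density behaves like a non-zero multiple of $(z-\tau)^{\alpha-1}$. For the double exponential law this applies to the difference of the two branches, with $\alpha=2$. Watson's lemma, in its loop form at non-real points [15], gives the contribution

$$\lambda^{-\alpha}e^{\mathrm i\lambda\tau}\big(\beta F(\tau)+O(1/\lambda)\|F\|_K\big),\qquad\beta\neq0 .$$

Keeping the terms of largest order gives (2).

Complex conjugation gives the analogue of (2) for $\lambda\to-\infty$, with $\bar\tau_k$ and $\bar\beta_k$. This holds for every regular law, and so regularity is preserved by invertible affine maps. ∎

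### Two auxiliary lemmas

**Lemma 3.** Let $U$ be the sum of a non-degenerate Gaussian vector and an independent vector whose characteristic function has no real zeros. If $h\ge0$ and $E\,h(y+U)=1$ for all $y$, then $h=1$ almost everywhere.

*Proof.* The density of $U$ is continuous and positive, so the integrals of $h$ over unit cubes are uniformly bounded. Hence the convolution $\Psi$ of $h-1$ with a Gaussian density is bounded. It satisfies $E\,\Psi(y+U)=0$, so $\Psi=0$ by Wiener's theorem. Since $h-1$ is a tempered distribution, taking Fourier transforms gives $h=1$. ∎

**Lemma 4.** Let $u=(u_1,\dots,u_n)$ have independent entries that are all regular or all bounded. Let $\eta_1,\dots,\eta_n$ be non-zero real numbers. There is a point $\tau\in\mathbb C^n$, depending only on $\eta$ and the law of $u$, with the following property. If $F\in\mathcal E(u)$ and

$$E[F(u)e^{\mathrm i\lambda\eta^Tu}]=0\quad\text{for all real }\lambda,$$

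then $F(\tau)=0$.

*Proof.* i) Let $u$ be bounded. The identity extends to complex $\lambda$. Thus $F$ has mean zero under the law of $u$ tilted by $e^{t\eta^Tu}$, for every real $t$. As $t\to\infty$, this law converges to a point mass at $\tau$. Here $\tau_j$ is the upper or lower endpoint of the support of $u_j$, according to the sign of $\eta_j$. Hence $F(\tau)=0$.

ii) Let the $u_j$ be regular. Write $T_j$ and $S_j$ for the two linear functionals compared in (2), at frequency $\lambda\eta_j$. If $\eta_j<0$, use the conjugate version. Choose $K$ so large that (2) holds for every $j$ and evaluation at each $\tau_{jk}$ is bounded by a multiple of $\|\cdot\|_K$. As $\lambda\to\infty$, the norms of $S_j$ and $T_j$ stay bounded and the norm of $T_j-S_j$ tends to zero.

Each functional may be applied to the $j$-th variable of a function in $\mathcal E(u)$. The result lies in the corresponding class for the other variables, with the same norm bound. To see this, apply the one-variable bound with the other variables fixed, then take the supremum and the expectation. Therefore

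$$(T_1\cdots T_n-S_1\cdots S_n)F=\sum_jS_1\cdots S_{j-1}(T_j-S_j)T_{j+1}\cdots T_nF\longrightarrow0 .$$

By hypothesis $T_1\cdots T_nF=0$. Hence the trigonometric polynomial

$$S_1\cdots S_nF=\sum_{k_1,\dots,k_n}\Big(\prod_j\beta_{jk_j}\Big)F(\tau_{1k_1},\dots,\tau_{nk_n})\exp\Big(\mathrm i\lambda\sum_j\eta_j\operatorname{Re}\tau_{jk_j}\Big)$$

tends to zero, so the coefficient of each frequency vanishes. The largest frequency comes from exactly one tuple, because the real parts are distinct for each $j$. That tuple gives $\tau$. ∎

### Proof of Lemma 1

For a subset $S$, let $\mu_S$ be the law of $x_S$ restricted to the event that all of $x_S$ is recorded. Then $d\mu_S=\prod_{i\in S}w_i\,dP_S$. By inclusion and exclusion, knowing all the $\mu_S$ is equivalent to knowing the data distribution. So the data distributions agree if and only if $dP'_S=\prod_{i\in S}h_i\,dP_S$ for all $S$.

Comparing the full set with the set that omits $i$ gives (3). Conversely, (3) implies $E[h_i\mid x_S]=1$ whenever $i\notin S$. Integrating out one variable at a time then gives the formula for every $S$. ∎

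### Proof of Lemma 2

We can write $X=Y+U$, where $Y$ is a non-zero multiple of the shared source and $U$ collects the private sources. A multiple of one coordinate of $Z$ equals $Y+V$, with $Y$, $U$ and $V$ independent. Put $H(y)=E\,h(y+U)$. Then

$$E[(H(Y)-1)e^{\mathrm itY}]\,E[e^{\mathrm itV}]=0\quad\text{for all }t.$$

The second factor is non-zero on a dense set, so $H(Y)=1$ almost surely. By (A1), $Y$ has a positive density, so $H=1$ almost everywhere. Convolve with a Gaussian density and apply Lemma 3. ∎

### Proof of Theorem 1

Split $X=X_g+X_u$ and $Z=Z_g+Z_u$ according to (A1). The covariance $\Sigma$ of $X_g$ is positive definite, because $A$ has full row rank. Let $\varphi$ be the density of $X_g$, and put $\psi=h-1$.

i) *Integrability for bounded $u_j$.* Tilting a Gaussian vector shifts its mean. For real $\theta$ this gives

$$E\,h(X+\Gamma^T\theta)=\frac{E[h(X)e^{\theta^TZ_g}]}{E\,e^{\theta^TZ_g}}\le C_\theta\,E[h(X)e^{\theta^TZ}]=C_\theta\,E\,e^{\theta^TZ}<\infty .$$

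Since $\Gamma^T$ is onto, $E\,h(X+y)<\infty$ for all $y$.

ii) *Smoothing.* Define

$$\Psi(\zeta)=\int\psi(v)\varphi(v-\zeta)\,dv,$$

and let $\Psi_+$ be the same integral with $|\psi|$. For real $x$ and $y$,

$$|\Psi(x+\mathrm iy)|\le\Psi_+(x)\,e^{y^T\Sigma^{-1}y/2}.$$

The function $y\mapsto\Psi_+(x+y)e^{y^T\Sigma^{-1}y/2}$ is the Laplace transform of a positive measure, so it is convex. Hence

$$\sup_{|\zeta|_\infty\le K}|\Psi(x+\zeta)|\le C_K\sum_{y\in\{-K,K\}^{|M|}}\Psi_+(x+y).$$

Moreover $E\,\Psi_+(X_u+y)=E|\psi(X+y)|<\infty$. It follows that $\Psi_+$ is finite everywhere, that $\Psi$ is entire, and that $\Psi\in\mathcal E(X_u)$.

iii) *Integrating out the Gaussian components.* Regressing $Z_g$ on $X_g$ and completing the square gives

$$E[\psi(x+X_g)e^{\mathrm i\theta^TZ_g}]=\Psi(x+\mathrm i\Gamma^T\theta)\,E[e^{\mathrm i\theta^TZ_g}].$$

Since $E[\psi(X)\mid Z]=0$, we obtain

$$E\big[\Psi(X_u+\mathrm i\Gamma^T\theta)\,e^{\mathrm i\theta^TZ_u}\big]=0\quad\text{for all real }\theta. \tag{5}$$

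iv) *Fixing the shared sources.* By condition 3, no shared $c_j$ is orthogonal to all of $\ker\Gamma^T$. A finite union of proper subspaces cannot cover this kernel. So there is a vector $\xi$ with $\Gamma^T\xi=0$ and $\xi^Tc_j\neq0$ for every shared $j$. Put $\eta_j=\xi^Tc_j$ and $J=\{j:\eta_j\ne0\}$. A source outside $J$ is private or has $a_j=0$.

Let $U=\sum_{j\text{ private}}a_ju_j$ and $H(\zeta)=E\,\Psi(\zeta+U)$. By ii), $H$ is entire, and

$$F_\theta(u_J)=H\Big(\sum_{j\in J}a_ju_j+\mathrm i\Gamma^T\theta\Big)\exp\Big(\mathrm i\sum_{j\in J}\theta^Tc_j\,u_j\Big)$$

belongs to $\mathcal E(u_J)$. Replace $\theta$ by $\theta+\lambda\xi$ in (5). The argument of $\Psi$ does not change, so for all real $\lambda$,

$$E\big[F_\theta(u_J)e^{\mathrm i\lambda\eta_J^Tu_J}\big]\prod_{j\notin J,\ a_j=0}E\,e^{\mathrm i\theta^Tc_ju_j}=0 .$$

The product is non-zero for $\theta$ near zero. Lemma 4 gives a point $\tau$, independent of $\theta$, with $F_\theta(\tau)=0$. Thus

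$$H\Big(\sum_{j\in J}a_j\tau_j+\mathrm i\Gamma^T\theta\Big)=0$$

for all small real $\theta$. By condition 2, $\Gamma^T\theta$ fills a neighbourhood of zero in $\mathbb R^{|M|}$. The entire function $H$ therefore vanishes identically.

v) We have shown that $E\,h(y+X_g+U)=1$ for all real $y$. Condition 1 and Lemma 3 give $h=1$. ∎

### Proof of Theorem 2

Let $M=\{i\}$, and let $r$ be the dimension of the span of the $c_j$ over all sources with a path to $x_i$.

i) *A formula for $r$.* Write $d_k$ for the $k$-th unit vector and $b$ for the $i$-th column of $B$. The vector $c_j$ is the image of the $j$-th column of $[\,I\ \ \Lambda\,]$ under the map $t\mapsto((I-B)^{-1}t)_{-i}$. The kernel of this map is spanned by $d_i-b$.

Let $T$ be the span of the columns of $[\,I\ \ \Lambda\,]$ whose sources have a path to $x_i$. Since $d_i\in T$, we have $r=\dim(T+\mathbb Rb)-1$. So $r$ is the rank of the following family after coordinate $i$ is deleted:

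- $b$, if $x_i$ has a child;
- $d_k$, for each observed proper ancestor $x_k$ of $x_i$;
- the column of $\Lambda$ for each confounder with a path to $x_i$.

Outside a null set of parameters, three further facts hold. First, the members of this family correspond one to one to the shared sources, with $b$ corresponding to $e_i$. Second, the only possible private source is $e_i$, when $x_i$ has no child. Third, two members are parallel only if both are supported on the same single coordinate. The last fact holds because each member is a unit vector or has its own free entries.

The family is empty exactly when $x_i$ is isolated. Suppose it has at least two members, all supported on one coordinate $k$.

- If $x_i$ has no observed parent, this says that $x_i$ has at least two links and only the neighbour $x_k$.
- If $x_i$ has an observed parent, then $x_k$ is its only observed proper ancestor. By acyclicity $x_i$ has no child. Every confounder of $x_i$ or $x_k$ has exactly these two children, and there is at least one such confounder.

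These are exactly the cases in which $x_i$ is dangling.

ii) *Part (a).* By i), outside a null set, either exactly one source is shared or $r\ge2$. In the first case Lemma 2 applies.

In the second case, each shared $c_l$ is not parallel to some other shared $c_j$. So the requirement that $\Gamma=\sum_j\sigma_j^2a_jc_j$ be a multiple of $c_l$ is a non-trivial linear condition on the $\sigma_j^2$. Outside a further null set, conditions 2 and 3 of Theorem 1 hold. Condition 1 follows from (A3). None of these null sets depends on the $u_j$.

By Lemma 1, $h_i=w_i/w_i'$ satisfies (3). If the $u_j$ are not all bounded, admissibility gives $h_i(x+y)\le C_yh_i(x)$, which implies the integrability condition. Hence $h_i=1$.

iii) *Part (b).* It suffices to find a bounded real $\psi\neq0$ with $E[\psi(x_i)\mid x_{-i}]=0$. Indeed, put $h_i=1+\epsilon\psi$ for small $\epsilon$, and $h_j=1$ for $j\neq i$. By Lemma 1, the masks $w_j=\frac12$ and $w_j'=1/(2h_j)$ cannot be distinguished. If $x_i$ is isolated, any bounded $\psi\neq0$ with mean zero will do.

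Let $x_i$ be dangling with neighbour $x_k$, and take all connection strengths positive. By i), $r=1$. For the sources of $x_i$, put $t_j=A_{kj}/A_{ij}$ and $z=\sum_jt_ja_js_j$. Then $x_{-i}$ is a function of $z$ and of sources that do not enter $x_i$. So it is enough to obtain $E[\psi(x_i)\mid z]=0$.

There are at least two shared sources, and one of them is a confounder. Its ratio $t_j$ can be varied while the other ratios stay fixed. We may therefore label two shared sources so that $0<t_1<t_2$. Put

$$v=\sum_j\sigma_j^2a_j^2,\qquad c=\sum_j\sigma_j^2a_j^2t_j .$$

For large $\sigma_2$ we have $c/v>t_1$. These inequalities define a non-empty open set of parameters. On this set, $\kappa=t_1/c$ satisfies $0<\kappa<1/v$.

Let $\Psi(x)=\exp(-\kappa x^2/2+\mathrm i\pi x)$. Since $1/\kappa>v$, its Fourier transform remains integrable after multiplication by $e^{v\omega^2/2}$. So $\Psi$ is the convolution of $N(0,v)$ with a bounded complex function $\psi\ne0$. As in (5), $E[\psi(x_i)e^{\mathrm i\theta z}]$ is a multiple of

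$$E[\Psi(X_u+\mathrm ic\theta)e^{\mathrm i\theta z_u}]=e^{\kappa c^2\theta^2/2-\pi c\theta}\,E\big[\Psi(X_u)e^{\mathrm i\theta(z_u-t_1X_u)}\big], \tag{6}$$

where $z_u=\sum_jt_ja_ju_j$. The difference $z_u-t_1X_u$ does not involve $u_1$.

For $j\neq1$, let $u_j$ be Bernoulli with parameter $1/3$, so that its characteristic function has no real zeros. Let $Y$ be the finite support of $X_u-a_1u_1$. Expand

$$L(\zeta)=\prod_{y\in Y}(1+e^{\kappa y}\zeta)=\sum_{l=0}^{|Y|}q_l\zeta^l .$$

All $q_l$ are positive. Let $\Pr(a_1u_1=l)$ be proportional to $q_le^{\kappa l^2/2}$. For each $y\in Y$,

$$E\,\Psi(a_1u_1+y)=\text{const}\cdot\Psi(y)\,L(-e^{-\kappa y})=0 .$$

Hence (6) vanishes for all $\theta$. The real or the imaginary part of $\psi$ is the required function. Finally, (A3) holds, since $u_1$ is bounded and the shared source $s_1$ is not the noise of a childless variable. ∎

### Proof of Corollary 1

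If $w_i=1$, then $h_i\ge1$ has mean one, so $h_i=1$. For the other $i\in S$, Theorem 2(a) gives $h_i=1$. Lemma 1 yields $P'_S=P_S$.

The true model is faithful outside a null set. For each pair in $S$, uniqueness of columns and (4) show that the two models have the same ancestral relation. ∎

### Proof of Theorem 3

Fix two variables and label them $1$ and $2$. Their joint density $\pi_{12}$ and their marginal densities $\pi_1,\pi_2$ are positive and real analytic. Primes refer to the second model. Equality of the data distributions gives $w_1w_2\pi_{12}=w_1'w_2'\pi'_{12}$ and $w_i\pi_i=w_i'\pi_i'$ almost everywhere. Thus

$$\frac{\pi_{12}}{\pi_1\pi_2}=\frac{\pi'_{12}}{\pi'_1\pi'_2} \tag{7}$$

on a set of positive measure, and hence everywhere.

i) Suppose the variables share no source in the first model. By (7) they are independent in both models. By the Darmois–Skitovitch theorem [10], independent linear forms share no non-Gaussian source. So neither variable is an ancestor of the other in either model.

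ii) Otherwise, let $\Sigma$ be the covariance of their Gaussian components, with correlation $\varrho\ne0$. Let $H$ be the support function of the convex hull of the support of their bounded components. As $\lambda\to\infty$,

$$\log\pi_{12}(\lambda y)=-\tfrac12\lambda^2y^T\Sigma^{-1}y+\lambda H(\Sigma^{-1}y)+o(\lambda),$$

and the marginals have the analogous expansions.

The quadratic terms in (7) show that $N=\Sigma^{-1}-\operatorname{diag}(1/\Sigma_{11},1/\Sigma_{22})$ is the same in both models. Its entries are

$$N_{ii}=\frac{\varrho^2}{(1-\varrho^2)\Sigma_{ii}},\qquad N_{12}=\frac{-\varrho}{(1-\varrho^2)\sqrt{\Sigma_{11}\Sigma_{22}}}.$$

Therefore $\varrho^2=N_{11}N_{22}/N_{12}^2$, and $N$ determines $\Sigma$. So $\Sigma'=\Sigma$.

The linear terms show that $D=H'-H$ satisfies

$$D(\Sigma^{-1}y)=D(y_1/\Sigma_{11},0)+D(0,y_2/\Sigma_{22}).$$

Taking $y=\pm\Sigma(1,0)^T$ and using positive homogeneity gives $D(0,\pm1)=0$. In the same way $D(\pm1,0)=0$. Hence $D=0$, and the two convex hulls coincide.

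Each hull is a sum of non-degenerate segments, one along each non-zero column $(A_{1j},A_{2j})$. Its edge directions are exactly the directions of these columns. The claim follows from (4). ∎

### Proof of Proposition 1

Let $D_i$ be the population version of $\hat D_i$, and let $\mathcal V=\{v:1\le v\le1/\delta\}$. This set is compact and metrizable in the weak-star topology of $L^\infty(\mathbb R)$. The functional $D_i$ is continuous on it by dominated convergence.

If $D_i(v)=0$, then the bounded function $h=w_iv$ satisfies (3), because the other masks are positive. By Lemma 2 or Theorem 1, $1/w_i$ is the only zero of $D_i$ in $\mathcal V$.

Summing the sampling errors over the cells and using the Cauchy–Schwarz inequality gives

$$\sup_v\big|\hat D_i(v)^{1/2}-D_i(v)^{1/2}\big|=O_P\big(\sqrt{m/n}\big),$$

where the supremum is over the permitted step functions. These functions approximate $1/w_i$ in $L^1(P)$. Hence $D_i(\hat v_i)\to0$ in probability. By compactness, $\hat v_i\to1/w_i$ weak-star in probability.

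The products $\prod_i\hat v_i(x_i)$ are uniformly bounded, and sums of product functions are dense in $L^1(\mathbb R^p)$. So the products converge weak-star to $\prod_i1/w_i(x_i)$, in probability. Since $P$ has a density,

$$\int\phi\prod_iw_i\hat v_i\,dP\longrightarrow\int\phi\,dP$$

in probability. The same cell argument, now with $m^p$ cells, shows that the left side differs from $\int\phi\,d\hat P$ by $O_P(\sqrt{m^p/n})$. ∎
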